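# Finding small secret societies in web graphs and in arbitrary sparse graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A secret society grows by preferential or uniform attachment. Each new member directs $m\ge2$ links to earlier members, and each link is visible with probability $a$. The society has $k$ members, where $k\to\infty$ and $k\le n^{1-\chi}$ for a constant $\chi>0$. It is placed on random vertices of an arbitrary graph with $n$ vertices and at most $n\exp((\log n)^{1/3})$ edges. If $a$ exceeds the percolation threshold of the society, a polynomial time greedy algorithm outputs a list of sets, one of which is **whp** the 2-core of the society up to $o(k)$ vertices. This threshold cannot be lowered.

For a uniform attachment society of size $n^\beta$ in $G_{n,n^{\gamma-1}}$, with $\gamma>0$ small, the greedy rule still succeeds with probability close to one. We prove that polynomials of degree $n^c$, for some $c>0$, nevertheless have vanishing correlation with membership. Thus the low degree heuristic gives the wrong prediction for a noisy planted subgraph recovery problem. We also obtain the exact threshold, and an almost linear time algorithm, for a web graph made up of polynomially many equally biased groups.

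## 1 Introduction

### 1.1 Definition of the problem

Cooper [7] asked whether a secret society, whose members prefer to link to one another, can be picked out of a growing graph when the ages of the vertices are unknown. His society holds a constant fraction of the vertices, never links outside itself, and is betrayed by its large degrees. A special interest group in the www is usually tiny and weakly linked, and little can be assumed about the graph around it. We ask how weakly such a group can be linked and still be found efficiently.

In static random graphs this problem is believed to have a hard phase. Chin, Mossel, Sohn and Wein [6] study the block model with $n^\chi$ communities, mean degree $d$ and bias $\lambda$. Recovery is impossible if $d\lambda<1$ and possible by exhaustive search if $d\lambda>14$. For $\chi<1/2$, polynomials of degree $n^c$ fail whenever $d\lambda^2\le1$. See [12], [20] for other planted subgraphs.

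For growing graphs, Hajek and Sankagiri [8] derive a message passing algorithm for the model of Jordan [14], using the arrival order and an independence assumption. The papers [22], [23] classify hubs from a snapshot. These works do not give a threshold for small groups.

Our algorithm starts from one edge, and repeatedly adds short paths which leave the current set and return to it. The founders of a society form a dense graph of constant size. We show that each generation leads, by paths of bounded length, to a generation which is larger by a constant factor. This holds all the way down to the percolation threshold.

Growth from a seed is familiar from graph matching [16] and spatially coupled codes [17]. Short cycles were used to locate the oldest vertices of a graph in [4].

We now define the model. Fix $m\ge2$, $\alpha\in(0,\infty]$, $a\in(0,1)$ and $\chi>0$. The *weight* of a vertex is $1+(\text{in-degree})/\alpha$. Thus $\alpha=m$ is the usual attachment by degree and $\alpha=\infty$ is uniform attachment. Let $\eta=m/(m+\alpha)$.

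The society has members $1,\dots,k$. Member $u\ge2$ makes $m$ links in turn, each to an earlier member chosen with probability proportional to its current weight. Each link is independently *visible* with probability $a$. Let $\Gamma$ be the graph of visible links. Its *core* is the vertex set of its largest subgraph of minimum degree at least two.

The percolation threshold of the society is
$$a_c=\frac{\max(0,\,1-m/\alpha)}{2\left(m+\sqrt{m(m-1)(1+1/\alpha)}\right)}.$$
This value is due to Bollobás and Riordan [3] for $\alpha=\infty$, and to Hazra, van der Hofstad and Ray [9] for finite $\alpha$. The core has $(\zeta+o(1))k$ vertices **whp** (with probability tending to one), where $\zeta=\zeta(m,\alpha,a)$ is defined in the Appendix. We have $\zeta>0$ exactly when $a>a_c$, and $\zeta\to1$ as $a\to1$.

The *host* $H$ is a graph on $[n]$, chosen independently of the society. Let $\phi:[k]\to[n]$ be an independent uniformly random injection, and let $B=\phi([k])$. We observe only
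$$G=H\cup\phi(\Gamma),$$
with directions removed and parallel edges merged. We usually identify $\Gamma$ with $\phi(\Gamma)$.

### 1.2 Statement of results

**Theorem 1.** *Let $k\to\infty$ with $k\le n^{1-\chi}$.*

*i) Let $a>a_c$, and let $H$ be any graph with at most $n\exp((\log n)^{1/3})$ edges. Algorithm* CLOSE-I *outputs $n^{1+o(1)}$ sets in time $n^{2+o(1)}$, and* **whp** *one of them differs from the core in $o(k)$ vertices.*

*ii) Let $a\le a_c$, $H=G_{n,1/n}$ and $\epsilon>0$. If a procedure, of any running time, outputs $n^{O(1)}$ sets of size $O(k)$, then* **whp** *none of them contains $\epsilon k$ members.*

The algorithm is deterministic and is told none of $m,\alpha,a,k$. It outputs a list because $H$ may contain other societies.

The usual evidence that a recovery problem is hard is the failure of low degree polynomials [21], [24]. Let $x$ be the indicator of $1\in B$, and let
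$$\mathrm{Corr}_{\le D}=\sup_f\frac{\mathbf E\,f(G)x}{\sqrt{\mathbf E f(G)^2\ \mathbf Ex^2}},$$
where $f$ ranges over polynomials of degree at most $D$ in the edge indicators. A bound $\mathrm{Corr}_{\le n^c}=o(1)$ is taken to suggest that recovery needs time $\exp(n^{c-o(1)})$. It is used in this way in [6], and the same method is applied to general planted subgraphs in [12].

**Theorem 2.** *Let $\alpha=\infty$, $a>a_c$, $k=\lfloor n^\beta\rfloor$ and $H=G_{n,n^{\gamma-1}}$, where $\beta,\gamma\in(0,1)$ are constant.*

*i) For every $\epsilon>0$ there is $\gamma_0=\gamma_0(m,a,\beta,\epsilon)>0$ such that the following holds for $\gamma<\gamma_0$ and large $n$. A polynomial time algorithm outputs a single set which, with probability at least $1-\epsilon$, differs from the core in at most $\epsilon k$ vertices.*

*ii) For every $\gamma$ there is $c>0$ such that $\mathrm{Corr}_{\le n^c}=o(1)$.*

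Other failures of the low degree heuristic are known. They include specially constructed testing problems [5], [10], [19], robust subspace recovery [13], and broadcasting on trees [11], [15]. Yu and Zadik [25] give estimation examples which are sensitive to noise, among them a planted shortest path.

In Theorem 2 a standard random graph is planted in $G_{n,p}$, a constant fraction of its links are erased at random, and the algorithm is greedy. The theorem concerns recovery. It says nothing against the conjectures for detection.

Finally we let many groups grow together, using the two stage attachment rule of [7] with the same bias for every colour. Vertex $t=1,\dots,n$ independently takes colour $c$ with probability $p_c$. Each of its $m$ links takes the colour of $t$ with probability $a$, and otherwise takes an independent colour with law $(p_c)$. The link chooses an earlier vertex of its colour with probability proportional to weight, and is dropped if there is none. Let $B_c$ be the set of vertices of colour $c$, and let $\Gamma_c$ be the graph they induce.

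A *classification* is a family of disjoint vertex sets, called classes. To score it, we match classes to distinct colours, in a way which may depend on the true colouring. A vertex in a class is *right* if the class is matched to its colour, and *wrong* otherwise.

**Theorem 3.** *Suppose that $\max p_c\le n^{-\chi}$ and $\min np_c\to\infty$.*

*i) Let $a>a_c$. Given only the unlabelled undirected graph, algorithm* CLOSE-II **whp** *runs in time $n^{1+o(1)}$ and, for a suitable matching, gets $(\zeta+o(1))n$ vertices right and $o(n)$ wrong.*

*ii) Consider any procedure, even one which knows the ages, directions and parameters, and any matching. If $a\le a_c$, it gets $o(n)$ vertices right in expectation. For any $a$, if it gets $o(n)$ wrong in expectation, then it gets at most $(\zeta+o(1))n$ right in expectation.*

We use $\tilde O$ and $\tilde\Theta$ to hide powers of $\log n$.

## 2 Algorithm CLOSE-I

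Let
$$\Lambda=\exp((\log n)^{1/3}),\qquad \ell=\lceil\log\log n\rceil,\qquad r=\lceil\sqrt{\log n}\,\rceil .$$
Note that $\Lambda^{O(\ell r)}=n^{o(1)}$. Let $d(x)$ be the degree of $x$ in $G$. An *ear* of a vertex set $X$ is a path with two distinct ends in $X$, whose interior is non-empty and disjoint from $X$.

**begin-algorithm-CLOSE-I**

**A1** Call $x$ *crowded* if more than $\Lambda^6$ of its neighbours have degree at least $d(x)/\Lambda^4$. Let $G'$ consist of the edges whose ends are not crowded and have degrees within a factor $\Lambda^3$ of each other.

**A2** Let $G''$ consist of the edges of $G'$ which lie on no cycle of $G'$ of length at most $5\ell^2$.

**A3** For each edge $e$ of $G'$, start with $X$ equal to the ends of $e$. In one *round*, add to $X$ all its ears of length at most $\ell$. Make $r$ rounds in $G'$, and then make rounds in $G''$ until nothing is added. Output the resulting set $X(e)$.

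**end-algorithm-CLOSE-I**

The graph $G'$ has maximum degree at most $\Lambda^6$. We list the short paths from each vertex as it is added, so $X(e)$ is found in time $|X(e)|n^{o(1)}$.

The rounds are monotone: if $S\subseteq X$, then one round puts every short ear of $S$ in the current graph into $X$. Also, if $|X(e)|>2$, then every vertex of $X(e)$ lies on a cycle in the union of $e$ and the ears used.

### Analysis of Algorithm CLOSE-I

The society has a random *environment*, conditional on which its links are independent. A link which chooses among the first $j$ members chooses $v$ with a conditional probability $\pi_j(v)$. Let $W_v=1+k\pi_k(v)$, and let $g(v)$ be the degree of $v$ in $\Gamma$.

A *pendant tree* is an induced tree of $\Gamma$ which is joined to the rest of $\Gamma$ by at most one link. Here parallel links are counted separately.

The next three lemmas are proved in the Appendix. They also hold for each group $\Gamma_c$ of Theorem 3.

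**Lemma 1.** *With probability $1-O(n^{-3})$, for all $v\le j\le k$:*

*i) $W_v=\tilde O((k/v)^\eta)$ and $W_v=\tilde O(1+g(v))$.*

*ii) Both $j\pi_j(v)$ and the number of links which $v$ receives while the society has at most $j$ members are $\tilde O(1+W_v(j/k)^\eta)$. In particular $g(v)=\tilde O(W_v)$.*

**Lemma 2.** *The core has $(\zeta+o(1))k$ vertices* **whp**. *For every $\epsilon>0$ there is $M$ such that* **whp** *all but $\epsilon k$ of the other members lie in pendant trees with at most $M$ vertices. If $a\le a_c$, then $\zeta=0$ and these trees can be taken to be components.*

**Lemma 3.** *Let $a>a_c$ and $\epsilon>0$. Let $F$ be a random set of members, independent of $\Gamma$ and its environment, which contains each member with probability at most $(\log n)^{-2}$. There is a constant $\ell_0$ such that, for large $n$ and with probability at least $1-\epsilon$, some edge $e$ of $\Gamma$ has the following property.*

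*For every set $R$ of at most $\exp((\log n)^{2/5})$ members, at least $(\zeta-\epsilon)k$ members can be reached from $e$ by rounds of ears in $\Gamma$ of length at most $\ell_0$, so that*

*i) $e$ and the ears avoid $F$, and the ears after round $r$ avoid $R$;*

*ii) the values of $W$ at the ends of any edge used, including $e$, are within a factor $\log n$.*

We next bound what the rounds can add by mistake. An edge is *foreign* if it is not in $\Gamma$. A *foreign tree* is a non-trivial tree of foreign edges whose leaves are members and whose other vertices are not. A cycle is *mixed* if it has both foreign edges and edges of $\Gamma$.

**Lemma 4.** *Let $G^\circ\subseteq G$ and let $j,\ell\ge2$ be any integers. Suppose that in $G^\circ$:*

- *among the foreign trees with at most $4j\ell$ vertices, none has $j$ leaves and at most $N$ have two leaves;*
- *no cycle of at most $4j\ell$ foreign edges can be reached from $B$ along at most $4j\ell$ foreign edges;*
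- *non-members have degree at most $\Delta$, where $\Delta\ge1$.*

*Let $\bar B$ be the smallest superset of $B$ with no ear of length at most $\ell$ in $G^\circ$. Then $|\bar B\setminus B|\le j\ell N$. Moreover, at most $4M^Mj\ell\Delta N$ members lie both in a pendant tree with at most $M$ vertices and on a cycle of $\Gamma\cup G^\circ[\bar B]$.*

**Proof.** Build $\bar B$ by adding ears one at a time. A *cluster* is a component of the union of these ears after $B$ is deleted. An ear with $i<\ell$ interior vertices has $i+1$ edges, so a cluster with $t$ vertices meets at least $t+t/\ell$ ear edges.

If $t\le3j\ell$, the second hypothesis shows that the cluster is a tree, and that its ear edges to $B$ have distinct ends in $B$. There are at least $1+t/\ell$ of these edges.

An ear merges at most two clusters. So the first cluster to reach $j\ell$ vertices would have at most $3j\ell$ vertices, and would give a foreign tree with $j$ leaves and at most $4j\ell$ vertices. Hence all clusters have fewer than $j\ell$ vertices. Each contains the interior of a foreign tree with two leaves, so there are at most $N$ clusters.

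It follows that $G^\circ[\bar B]$ has at most $N+j\ell N\Delta$ foreign edges. A cycle through a vertex of a pendant tree $T$ must use a foreign edge at some vertex of $T$. If $|T|\le M$, all vertices of $T$ have degree at most $M$ in $\Gamma$. Thus a given vertex shares such a tree with at most $M^M$ members, and the last claim follows. □

**Lemma 5.** *Let $H$ be as in Theorem 1(i), let $h(x)$ be the degree of $x$ in $H$, and let $F$ be the set of members with $h>\Lambda^2$. Then* **whp**

**(P1)** *every edge of $\Gamma-F$ whose ends have values of $W$ within a factor $\log n$ lies in $G'$;*

**(P2)** *$G'$ has no mixed cycle of length at most $4\ell r$;*

**(P3)** *$\Gamma\cap G'$ has at most $\Lambda^{O(\ell^2)}$ cycles of length at most $5\ell^2$;*

**(P4)** *among the foreign trees of $G'$ with at most $4\ell^2$ vertices, none has $\ell$ leaves and at most $kn^{-\chi/2}$ have two leaves.*

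**Proof.** Put $p=k/n$. We have $\sum h\le2\Lambda n$ and $\sum g\le2mk$. The expected number of edges common to $H$ and $\Gamma$ is $O(p\Lambda)=o(1)$, so we may assume that $d=g+h$ at members. We also assume the conclusions of Lemma 1.

*(P1).* The degrees of the two ends are within a factor $\tilde O(\Lambda^2)$. It remains to show that no member $v\notin F$ is crowded.

Such a $v$ has at most $\Lambda^2$ host neighbours and $m$ older neighbours in $\Gamma$. A younger neighbour $u$ with $d(u)\ge d(v)/\Lambda^4$ has $g(u)$ or $h(u)$ at least $g(v)/(2\Lambda^4)$.

In the first case $W_v(u/k)^\eta=\tilde O(\Lambda^4)$. Applying Lemma 1(ii) at the last such $u$ shows that there are $\tilde O(\Lambda^4)$ of them. Given $\Gamma$, the number in the second case is hypergeometric with mean at most $4\Lambda^5$. So **whp** it is at most $8\Lambda^5$ for every $v$.

*(P4).* A *state* is either a vertex $x$, with mass $1$ and degree $h(x)$, or a pair $(u,x)$, with mass $2/n$ and degree $g(u)+h(x)$. It *occurs* if $x\notin B$, or if $\phi(u)=x$, respectively. The probability that $o(n)$ given distinct states all occur is at most the product of their masses.

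A state of degree $d$ is *admissible* if $x$ has at most $\Lambda^6$ neighbours in $H$ with $h\ge d/\Lambda^4$, and $u$ (if present) has at most $\Lambda^6$ neighbours in $\Gamma$ with $g\ge d/\Lambda^4$. This does not depend on $\phi$, and uncrowded vertices have admissible states.

A step along $G'$ from a state of degree $d$ enters a state with $h\ge d/\Lambda^4$ or $g\ge d/\Lambda^4$. In all there are at most $2\Lambda^5n/d$ vertices of the first kind and $2m\Lambda^4k/d$ members of the second. So the total mass of the states which can be entered from an admissible state is at most
$$\begin{aligned}
&\Lambda^6&&\text{along $H$ to a non-member},\\
&\tfrac2n\left(\Lambda^6k+d\cdot2m\Lambda^4k/d\right)\le3\Lambda^6p&&\text{along $H$ to a member},\\
&\tfrac2n\left(\Lambda^6n+d\cdot2\Lambda^5n/d\right)\le3\Lambda^6&&\text{along }\Gamma.
\end{aligned}$$

Root a foreign tree at an interior vertex. The expected number of foreign trees with $t\ge3$ vertices and $j$ leaves is then at most $4^tn\Lambda^{7t}p^j$. For $t=2$ it is at most $\Lambda np^2$. Markov's inequality gives (P4).

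*(P2).* A mixed cycle has a state $(u,x)$ which is joined along $\Gamma$ to a state $(u',x')$, and along $H$ to a state at a vertex $x''$. Let $d'$ be the degree of $(u',x')$. We choose $(u',x')$, then the path round the cycle to $x''$, and finally $(u,x)$.

If $g(u)\ge h(x)$, there are at most $\Lambda^6$ choices for $u$ and at most $h(x'')\le\Lambda^6d'$ for $x$. Otherwise there are at most $\Lambda^6$ choices for $x$ and $d'$ for $u$. The expected number of mixed cycles of length $t$ is therefore at most
$$\sum_{u',x'}\frac2n\cdot\Lambda^{7t}\cdot\frac2n\cdot2\Lambda^{12}\big(g(u')+h(x')\big)=p\Lambda^{O(t)}.$$
The sum over $t\le4\ell r$ is $o(1)$.

*(P3).* Let a link from $u$ to $v<u$ lie in $G'$. By Lemma 1 the quantity $W_v(u/k)^\eta$ is both $\tilde O(\Lambda^3(1+h(u)))$ and $\tilde O(u/v)$. Taking the geometric mean and using Lemma 1(ii),
$$\pi_{u-1}(v)\le\Lambda^2\sqrt{\frac{1+h(u)}{uv}}.$$
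A vertex is the tail of at most two links of a cycle. Also $\mathbf E\prod_{i\le t}(1+h(u_i))\le(6\Lambda)^t$ for distinct members $u_i$. So the expected number of $t$-cycles of links satisfying the displayed inequality is at most
$$\Big(6m\Lambda^3\sum_{u\le k}1/u\Big)^t\le\Lambda^{4t}.\qquad\square$$

**Proof of Theorem 1(i).** Fix $\epsilon>0$, and take the edge $e$ of Lemma 3 for the set $F$ of Lemma 5.

**Step A1** By (P1), $e$ and all the ears of Lemma 3 lie in $G'$.

**Step A2** Let $R$ be the vertex set of the cycles in (P3). It is small enough for Lemma 3. By (P2), every edge of $\Gamma$ removed in this step has its ends in $R$. So the ears after round $r$ lie in $G''$, and $X(e)$ contains at least $(\zeta-\epsilon)k$ vertices of the core.

**Step A3** The first $r$ rounds use only edges of $\Gamma$. Otherwise the first ear with a foreign edge, together with a path between its ends through the earlier ears and $e$, would contradict (P2).

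Thus $X(e)\subseteq\bar B$, where we take $G^\circ=G''$, and every vertex of $X(e)$ is on a cycle of $\Gamma\cup G''[\bar B]$. By (P4), Lemma 4 applies with $j=\ell$, $N=kn^{-\chi/2}$ and $\Delta=\Lambda^6$. Together with Lemma 2, it shows that $X(e)$ has $o(k)$ vertices outside the core. As $\epsilon$ is arbitrary, the result follows. □

**Proof of Theorem 1(ii).** By Lemma 2, **whp** all but $\epsilon k/2$ members lie in *small* components, meaning trees with at most $M$ vertices. Reveal $\Gamma$ and the positions of all other members, and delete those members from $G$.

Every embedding of $\Gamma$ in $G$ has the same likelihood. So the conditional law of the small components is uniform over their embeddings in the remaining graph. **Whp** this graph has maximum degree at most $\log n$, and contains $\Omega(n)$ disjoint copies of every tree with at most $M$ vertices.

Fix an output set $X$. Given the positions of the other components, a small component has $\Omega(n)$ possible embeddings, and $\tilde O(k)$ of them meet $X$. So it meets $X$ with conditional probability at most $n^{-\chi/2}$. The probability that $X$ meets $\epsilon k/2M$ small components is at most $2^kn^{-\chi\epsilon k/4M}=n^{-\omega(1)}$. A union bound over the output completes the proof. □

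## 3 Random hosts and low degree polynomials

**Proof of Theorem 2(i).** Let $\ell\ge2$ now be the constant $\ell_0$ of Lemma 3 for $\epsilon/2$ and $F=\emptyset$. Run Step A3 with $G'=G''=G$, and output the largest set.

Put $p=k/n$ and $j=\lceil2/(1-\beta)\rceil$. The expected number of copies in $H$ of a fixed graph with $t$ vertices and $t'$ edges, with $i$ specified vertices in $B$, is $O(n^{t-t'+\gamma t'}p^i)$. For small $\gamma$ it follows that **whp** the hypotheses of Lemma 4 hold with $G^\circ=G$, $\Delta=2n^\gamma$ and $N\Delta=o(k)$. It also follows that no connected subgraph of $H$ with at most $4\ell$ vertices has two cycles.

Suppose that $|X(e)|>2$, so that $e$ lies on a cycle of length at most $\ell+1$. If this cycle is entirely foreign, there is no member near it, and $X(e)$ is just the cycle. Otherwise the cycle contains two members, and so lies in $\bar B$. Then $X(e)\subseteq\bar B$, and by Lemmas 2 and 4 it has $o(k)$ vertices outside the core.

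By Lemma 3, the largest set has at least $(\zeta-\epsilon/2)k$ vertices with probability at least $1-\epsilon/2$. □

For the lower bound, let $\Gamma_0$ be the graph of all links of the society, visible or not.

**Lemma 6.** *Let $\alpha=\infty$ and $k=\lfloor n^\beta\rfloor$. For every $\kappa>0$ there is $b>0$ such that, with $L=\lfloor b\log n\rfloor$, all but $o(k)$ members $u$, in expectation, are* good *in the following sense. The ball of radius $L$ about $u$ in $\Gamma_0$ is a tree, and its vertices have degree at most $\kappa\log n$ in $\Gamma_0$.*

**Proof.** Any given distinct pairs $vw$ are all linked with probability at most $\prod2m/\max(v,w)$. Also
$$\sum_w\frac{2m}{\max(v,w)}\,w^{-1/2}\le8m\,v^{-1/2}.$$
Let $u\ge k/\log n$. Give each path from $u$ the value $(k/v)^{1/2}\ge1$, where $v$ is its last vertex. The paths of length $i$ have expected total value at most $(8m)^i\sqrt{\log n}$.

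Put $b'=b\log(8m)$. The ball contains a member $v<kn^{-3b'}$ with probability $\tilde O(n^{-b'/2})$, so we may ignore such members.

A cycle in the ball, or a pair of parallel links, gives a path from $u$ of length at most $2L+1$ and a further link from its end back to the path. The expected number of these is $\tilde O(n^{2b'}n^{3b'}/k)$.

Given a path ending at $v$, the number of other links into $v$ is a sum of independent indicators with mean at most $3mb'\log n+m$. By its exponential moment, $v$ has degree above $\kappa\log n$ with probability $O(n^{6mb'-\kappa})$. The expected number of paths is $\tilde O(n^{b'})$. All three errors are $o(1)$ when $b$ is small. □

**Proof of Theorem 2(ii).** Put $\rho=n^{\gamma-1}$, $\delta=\gamma/4$ and $\nu=\min(\gamma/4,(1-\beta)/2)$. Choose $\kappa$ so that $\Delta=\kappa\log n$ satisfies $(1-a)^{-\Delta}\le n^\nu$, and take $L$ from Lemma 6. Choose $c>0$ so that, for large $n$,
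$$D=n^c\le\min\left(n^{\gamma/4},\,(1-\delta)^{-(L-1)}\right).$$
Let $f$ have degree at most $D$. Condition on $\Gamma_0$ and fix a good member $u$. We prove that
$$\big|\mathbf E(f(G)\mid\phi(u)=1)\big|\le2n^{\nu/2}\sqrt{\mathbf Ef(G)^2}.\tag{1}$$

*A stopped expansion.* For a graph $Y$ and a set $P$ of vertex pairs, let
$$\partial_Pf(Y)=\sum_{Q\subseteq P}(-1)^{|P\setminus Q|}f(Y\cup Q).$$
Then $f(Y\cup P)=\sum_{Q\subseteq P}\partial_Qf(Y)$, and $\partial_Pf=0$ if $|P|>D$. For a set $I$ of members, let $G_I$ be the union of $H$ and the visible links which do not meet $I$.

Let $A_0=\{u\}$. Expand $f(G)$ about $G_{A_0}$ over the subsets of the visible links at $u$. In a given term, let $A_1$ be the set of far ends of the chosen links. Expand that term about $G_{A_0\cup A_1}$ over the subsets of the visible links from $A_1$ to the next level of the ball. This defines $A_2$, and so on.

Put $t_i=|A_1|+\dots+|A_i|$. As in region growing [18], we stop expanding a term at the first $i\ge1$ with $|A_i|\le\delta t_i$. At a level where we do not stop, $t_{i-1}<(1-\delta)t_i$. So a term which has not stopped by level $L$ has $t_L>D$, and vanishes. Hence
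$$f(G)=\sum_T1\{T\text{ is visible}\}\ \partial_{\phi(T)}f(G_{I}).\tag{2}$$
Here $T$ ranges over the stopped subtrees of $\Gamma_0$ with $t\le D$ edges, and $I=I(T)=A_0\cup\dots\cup A_{i-1}$. The stopping rule gives
$$(1-\delta)t\le|I|-1\le t.$$

*One term.* Condition on $\phi(u)=1$. The visibility of $T$ is independent of the other factor in (2). Let $\chi_P=\prod_{e\in P}(1\{e\in H\}/\rho-1)$. Averaging over $H$ gives
$$\mathbf E\,\partial_{\phi(T)}f(G_I)=\mathbf E\,f(G_I)\chi_{\phi(T)}.$$
The graph $G_I$ does not depend on the positions of $I\setminus\{u\}$. We may therefore replace $\chi_{\phi(T)}$ by its average $Z_T$ over these positions, given the other positions.

The $\chi_P$ are orthogonal, with $\mathbf E\chi_P^2\le\rho^{-|P|}$. Two independent placements of $I\setminus\{u\}$ give the same edge set with probability at most $(2D/n)^{|I|-1}$. Thus
$$\mathbf E(Z_T^2\mid\phi(u)=1)\le\rho^{-t}(2D/n)^{|I|-1}\le(2Dn^{\delta-\gamma})^t\le(2n^{-\gamma/2})^t.$$

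For $G_I$, the condition $\phi(u)=1$ says only that the members outside $I$ avoid vertex $1$. This has probability at least $1/2$. Further, $G=G_I$ when all links meeting $I$ are invisible. That event is independent of $G_I$ and has probability at least $(1-a)^{\Delta|I|}$. Thus
$$\mathbf E(f(G_I)^2\mid\phi(u)=1)\le2\,\mathbf Ef(G_I)^2\le2n^{\nu(t+1)}\,\mathbf Ef(G)^2.$$

*Summation.* At most $(e\Delta)^t$ subtrees of the ball contain $u$ and have $t$ edges. By Cauchy–Schwarz, the left side of (1) is at most
$$\sqrt{2n^\nu\,\mathbf Ef(G)^2}\ \sum_{t\ge0}\left(e\Delta\sqrt{2n^{\nu-\gamma/2}}\right)^t.$$
The sum is $1+o(1)$, which proves (1).

Write $x=x'+x''$, where $x'$ indicates that vertex $1$ is a good member. Summing (1) over good $u$ and averaging over $\Gamma_0$ gives
$$|\mathbf Efx'|\le2(k/n)n^{\nu/2}\sqrt{\mathbf Ef^2}.$$
By Lemma 6, $|\mathbf Efx''|\le\sqrt{o(k/n)\,\mathbf Ef^2}$. Since $\mathbf Ex^2=k/n$ and $n^\nu k/n\to0$, the theorem follows. □

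## 4 Algorithm CLOSE-II

We now consider the web graph of Theorem 3.

**begin-algorithm-CLOSE-II**

Run CLOSE-I, abandoning any set as soon as it has more than $n\exp(-(\log n)^{9/10})$ vertices.
Discard the sets with two vertices, and sort the rest by decreasing size.
Assign each vertex to the first set which contains it, if there is one.

**end-algorithm-CLOSE-II**

### Analysis of Algorithm CLOSE-II

**Proof of Theorem 3(i).** We first check (P1)–(P4) for $B=B_c$, with $F=\emptyset$. We name the vertices by their birth times.

**Whp** Lemma 1 holds for every colour, and the number $j$ of vertices of colour $c$ before time $t$ always satisfies $1+j=\tilde\Theta(1+p_ct)$. Consequently
$$1+d(y)=\tilde\Theta(W_y),\qquad d(t)=\tilde O((n/t)^\eta).$$
Moreover, for $y<t$ of colour $c$, both $j\pi_j(y)$ and the number of links received by $y$ up to time $t$ are $\tilde O(1+d(y)(t/n)^\eta)$.

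If $t$ links to $y$ and $d(t)\ge d(y)/\Lambda^4$, then $d(y)(t/n)^\eta=\tilde O(\Lambda^4)$. Applying this to the last such $t$ shows that no vertex is crowded, and (P1) follows. It also shows that every link of $G'$ is *light*, meaning that $\pi_j(y)\le\Lambda^5/(p_ct)$.

Given all colours and environments, the links are independent. Hence the probability that given vertices $x$ have given colours $c_x$, and that given pairs $xy$ of them are joined by light links, is at most
$$\prod_xp_{c_x}\prod_{xy}\frac{m\Lambda^5K(c_x,c_y)}{\max(x,y)},\qquad K(c,c')=1-a+\frac{a\,1\{c=c'\}}{p_c}.$$
We have $\sum_{c'}p_{c'}K(c,c')=1$, $K(c,c')\le1$ for $c\ne c'$, and $\sum_y1/\max(x,y)\le1+\log n$.

We sum along the edges of a tree. For a cycle we bound the closing edge using $1/\max(x,y)\le1/x$, where $x$ is the starting vertex. If the cycle has several colours, we choose the closing edge to join different colours. The expected numbers of light subgraphs with $t$ vertices are then at most
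$$\begin{aligned}
&n\Lambda^{6t}p_c^{\,j}&&\text{for foreign trees of $B_c$ with $j$ leaves},\\
&\Lambda^{6t}&&\text{for cycles inside }B_c,\\
&\Lambda^{6t}p_c&&\text{for cycles with several colours, one of which is }c.
\end{aligned}\tag{3}$$
This gives (P2)–(P4). As in Section 2, for each $c$ there is **whp** a set $X(e)$ which lies in $B_c$ for $r$ rounds, and which differs from the core of $\Gamma_c$ in $o(np_c)$ vertices. This is uniform in $c$.

Call a set with more than two vertices *pure* if it has only one colour after $r$ rounds, and *impure* otherwise. An impure set starts within distance $\ell r$ in $G'$ of a cycle which has several colours and length at most $4\ell r$. By (3) there are **whp** $\Lambda^{O(\ell r)}$ impure sets. Those which are not abandoned cover $o(n)$ vertices.

By (3), **whp** no colour has a foreign tree with $\ell$ leaves and at most $4\ell^2$ vertices. The number of such trees with two leaves, summed over all colours, is **whp** at most $n^{1-\chi/2}$.

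A pure set of colour $c$ lies in $\bar B_c$. The clusters in Lemma 4 have fewer than $\ell^2$ vertices, so $|\bar B_c|\le(1+\Lambda^6\ell^2)|B_c|$, and pure sets are not abandoned. By Lemmas 2 and 4, only $o(n)$ vertices lie in a pure set of some colour $c$ and outside the core of $\Gamma_c$.

Match colour $c$ to the first pure set of that colour. Apart from $o(n)$ vertices in all, the matched classes are the cores and the other classes are empty.

A pure set of colour $c$ starts on a cycle in $B_c$ of length at most $\ell+1$. By (3) the expected number of these is $n^{o(1)}$, and each costs time $n^{1+o(1)}p_c$. The remaining sets cost $n^{1+o(1)}$ in all. This gives the running time. □

**Proof of Theorem 3(ii).** We first remove the matching. Make each vertex independently an *informant* with probability $q$, where $q\to0$ and $q\min np_c\to\infty$. In each class which has an informant, choose one at random, and *guess* its colour for the whole class. The chosen informant is uniform in its class.

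Fix $\epsilon>0$. The classes matched to a colour $c$ and smaller than $\epsilon np_c$ hold at most $\epsilon n$ vertices. Every other matched class has an informant with probability $1-o(1)$. A class with $w$ wrong vertices produces at most $2w$ wrong guesses in expectation. So if $o(n)$ vertices are wrong, then $o(n)$ guesses are wrong, and all but $o(n)$ right vertices are guessed correctly, in expectation.

Suppose next that $\epsilon n$ vertices are right. At least $\epsilon n/2$ of them lie in classes $X$, matched to $c$ say, with $|X\cap B_c|\ge\frac\epsilon4\max(|X|,np_c)$. Each such class is guessed correctly with probability at least $\epsilon/5$.

It therefore suffices to find, for each $\epsilon$, a constant $C$ such that
$$\mathbf E\,\#\{\text{correct guesses outside the cores}\}\le C\,\mathbf E\,\#\{\text{wrong guesses}\}+\epsilon n,\tag{4}$$
and such that for $a\le a_c$ this holds with $Cn^{-\chi}$ in place of $C$.

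Take $M$ large and then $M'$ larger. Call $c$ *typical* if it has at least $np_c/2M'$ vertices at time $n/M'$, and at most $2mnp_c$ vertices and $2mnp_c$ links at time $n$. Its total weight is then $\Theta(np_c)$ after time $n/M'$. We may restrict to the event that the typical colours have total probability at least $3/4$, which holds **whp**.

By Lemma 2, all but $\epsilon n$ of the vertices $v$ outside the cores, in expectation, lie in a pendant tree $T$ of a typical colour $c$ with the following properties. It has at most $M$ vertices, all born after $n/M'$ and none an informant, and it meets at most $M'$ links. If $a\le a_c$, it is a component of $\Gamma_c$. Choose $T$ by a fixed rule.

A *configuration* records the graph and the colours of all vertices and links. Let $c'\ne c$ be a typical colour which does not occur next to $T$. These colours have total probability at least $1/2$. Recolour $T$, and the links into $T$, with $c'$. The observed graph and the guesses do not change.

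We compare the probabilities of the two configurations.

- The vertices of $T$ give a factor $(p_{c'}/p_c)^{|T|}$.
- Each of the $|T|-1$ links inside $T$ changes its probability from $\Theta(1/np_c)$ to $\Theta(1/np_{c'})$.
- The link joining $T$ to the rest of $B_c$, if present, changes from $\Theta(1/np_c)$ to $\Theta(1/n)$.
- Other links meeting $T$ change by a bounded factor, and dropped links do not change.
- The remaining links of colour $c$ become more likely. The $O(np_{c'})$ remaining links of colour $c'$ each lose a factor $1-O(1/np_{c'})$ at worst.

The ratio is therefore $\Omega(p_{c'})$, and it is $\Omega(p_{c'}/p_c)$ if $T$ is a component.

If the guess at $v$ was correct, it is now wrong. The old configuration can be recovered from the new one, since $T$ is the monochromatic component of $v$ and $c$ is the guess at $v$. Summing over $c'$, over configurations and over $v$ gives both forms of (4). □

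## 5 Appendix: Structure of a society

**The environment.** We treat both models at once. Member $u\ge2$ makes $o_u$ links of $\Gamma$ and then becomes available as a target. Let $N_u$ be the number of links received by the society up to that moment, including invisible links and links from other colours.

In both models the pairs $(o_u,N_u-N_{u-1})$ are i.i.d. The first entry is $Bin(m,a+o(1))$. The second has mean $m$ and an exponential tail, uniformly in $n$. For a colour of probability $p$, this holds because a geometric number of outsiders arrive between members, and each sends $Bin(m,(1-a)p)$ links to the colour. The mean is
$$m(a+(1-a)p)+m(1-a)(1-p)=m.$$

Condition on which links are visible or, in Theorem 3, on the colours of all vertices and links. We use the Pólya urn representation of [2]. Among the links which fall in $[u]$, the choice between $u$ and $[u-1]$ is a Pólya urn, and these urns are independent.

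Accordingly let $\psi_1=1$, and let the $\psi_u\sim Beta(\alpha,\alpha(u-1)+N_u)$ be independent. Given these, the links are independent, with
$$\pi_j(v)=\psi_v\prod_{v<i\le j}(1-\psi_i).$$
A link conditioned to fall in $[s]$ has law $\pi_s$.

Write $\psi_u=\alpha\xi_u/(\alpha\xi_u+\xi'_u)$. The *strengths* $\xi_u$ are i.i.d. Gamma variables with shape $\alpha$ and mean $1$, and $\xi'_u$ is an independent standard Gamma variable with shape $\alpha(u-1)+N_u$. If $\alpha=\infty$, put $\psi_u=1/u$ and $\xi_u=1$. All these data form the environment.

By Bernstein's inequality, with probability $1-O(e^{-s_0^{1/5}})$ we have for all $u\ge s_0$
$$\xi_u\le u^{1/4},\qquad\sum_{i\le u}\xi_i=u+O(u^{2/3}),\qquad\xi'_u=(\alpha+m)u+O(u^{2/3}).$$
The last estimate is needed only for finite $\alpha$. Partial summation then gives, for $j\ge v\ge s_0$,
$$\begin{aligned}
\prod_{v<i\le j}(1-\psi_i)&=(1+O(v^{-1/4}))\,(v/j)^{1-\eta},\\
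\pi_j(v)&=(1+O(v^{-1/4}))\,(1-\eta)\xi_vv^{-\eta}j^{\eta-1}.
\end{aligned}\tag{5}$$

With the same probability, for all $s\ge s_0$ the empirical law of $(u/s,\xi_u,o_u)_{u\le s}$ is close to the product law, with an error which tends slowly to zero with $s$. We call such an environment *regular from $s_0$*.

**Proof of Lemma 1.** Take $s_0=(\log n)^6$. If $k<2s_0$, only the bound on the number of links needs proof. We may assume that the environment is regular from $s_0$, and that all $\xi_u$ and $N_u-N_{u-1}$ with $u\le n+1$ are $O(\log n)$. This settles that case.

The first bound in (i) follows from (5). For $v<s_0$ we use $\pi_k(v)=O((s_0/k)^{1-\eta})$.

For $j\ge s_0$, (5) gives $\pi_j(v)=O(\pi_k(v)(k/j)^{1-\eta})$. For $j<s_0$ we have $j\pi_j(v)\le s_0$. This is the first bound in (ii). Summing it over the links and applying Chernoff's inequality gives the second.

Finally, if $v>k/2$ then $W_v=\tilde O(1)$. If $v\le k/2$, then $\Omega(k)$ later members independently link to $v$ in $\Gamma$, each with probability at least $\pi_k(v)$. Chernoff's inequality gives $W_v=\tilde O(1+g(v))$. □

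**The local limit.** Let $\mathcal T$ be the following random tree, which is the percolated Pólya point tree of [2], [9]. Each node has a birth time $x\in(0,1]$ and a strength $\xi$. The root has a uniform birth time and a strength distributed as $\xi_u$.

- A node has $Bin(m,a)$ *older* offspring, or $Bin(m-1,a)$ if it is itself a younger offspring. Their birth times are independent with density $(1-\eta)x^{\eta-1}y^{-\eta}$ on $(0,x)$. Their strengths are size-biased, with mean $1+1/\alpha$.
- Its *younger* offspring form a Poisson process on $(x,1]$ with intensity $am(1-\eta)\xi x^{-\eta}y^{\eta-1}$. Their strengths are distributed as $\xi_u$.

Let $\zeta$ be the probability that the root has at least two infinite branches. Using older offspring only, we see that $\zeta\to1$ as $a\to1$.

Fix an environment regular from $s_0$, and let $s,n\to\infty$. Explore $\Gamma[s]$, the graph on the first $s$ members, to a fixed depth from one or two uniform members. By (5), the head of a link has the law of an older offspring in the limit. The links into a member are independent rare events, and converge to the stated Poisson process. The tail of such a link has a size-biased number of links, so it has $Bin(m-1,a)$ others. A vertex is met twice with probability $o(1)$.

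As in [2], $\Gamma[s]$ with its birth times and strengths therefore converges locally in probability to $\mathcal T$. The convergence is uniform over regular environments.

Let $\mathcal T_A$ be the component of the root among the nodes with birth time above $1/A$ and strength in $[1/A,A]$. It is empty if the root is not such a node. Let $\zeta_A$ be the probability that the root has two infinite branches in $\mathcal T_A$. The threshold in the next lemma is that of [3], [9]. We include a proof because we also need the truncation.

**Lemma 7.** *If $a\le a_c$, then $\mathcal T$ is almost surely finite. If $a>a_c$, then $\zeta>0$ and $\zeta_A\to\zeta$ as $A\to\infty$.*

**Proof.** Allow birth times above $1$ for the moment, so that the offspring law is invariant under scaling of time. Suppose that $\eta<1/2$. Count an offspring born at $y$, of a node born at $x$, with value $(x/y)^{1/2}$. The mean matrix on the types (older, younger) is
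$$\frac{a(1-\eta)}{1/2-\eta}\begin{pmatrix}m&m(1+1/\alpha)\\ m-1&m\end{pmatrix}.$$
Its top eigenvalue is $a/a_c$. Let $w$ be its positive right eigenvector.

If $a\le a_c$, the sum of $w_{\rm type}\,x^{-1/2}$ over a generation of $\mathcal T$ is a non-negative supermartingale. So almost surely the generations have bounded size, and their birth times are bounded below. Each such generation is the last with probability bounded below. Hence $\mathcal T$ is finite.

Let $a>a_c$, and start the scale invariant tree from a node of either type born at time $1$. We claim that, for some $N$, the expected number of descendants in generation $N$ born before time $1$ exceeds $2$, and so does the expected number born after time $1$.

If $\eta\ge1/2$, take $N=2$. An older step followed by a younger step contributes a multiple of $\int_0^{1/2}y^{-2\eta}dy=\infty$ to each expectation.

If $\eta<1/2$, normalise the weighted mean kernel by $w$ and $a/a_c$. The types become a Markov chain, which is symmetric because the diagonal entries above are equal. The logarithm of the birth time moves down or up, according to the new type, by an exponential variable of rate $1/2-\eta$. It has zero drift. By the central limit theorem both expectations are $\Omega((a/a_c)^Ne^{-\sqrt N/2})$, and the claim follows.

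By monotone convergence, the claim remains true if all birth times and strengths on the way are restricted to $[1/A_0,A_0]$, for some $A_0$. Now take blocks of $N$ generations, always choosing the direction which leads back towards the starting time. This gives a branching process with offspring means above $2$ and bounded variances. It survives with positive probability, and its birth times stay within a factor $A_0^2$ of the start.

Every node of $\mathcal T$ has, with probability bounded below, an older offspring born before $A_0^{-2}$ from which this process survives. So $\zeta>0$. By Lévy's zero-one law, every infinite branch almost surely contains a ray whose birth times are bounded below, and whose strengths are bounded above and below. Hence $\zeta_A\to\zeta$. □

**From one generation to the next.** Let $a>a_c$ and $0<\epsilon<\zeta/4$. Fix $A\ge2$ with $\zeta_A>\zeta-\epsilon$, and call a member *sound* if its strength is in $[1/A,A]$. In the next two lemmas the environment is fixed and regular from $s_0$, and $s$ and $n$ are large.

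**Lemma 8.** *For every $\theta>0$ there are $\ell_1$ and $\delta>0$ with the following property. Let $S$ be a set of at least $\theta s$ sound members of $(s/A,s]$, and let $F$ be a set of at most $\delta s$ members of $(s,As]$. With probability at least $1-e^{-\delta s}$ over the links made by $(s,As]$, at least $(\zeta-2\epsilon)As$ members are interior to ears of $S$ of length at most $\ell_1$, all of whose interior vertices are sound members of $(s,As]\setminus F$.*

**Proof.** Call a link from $(s,As]$ into $[s]$ an *exit*. Given everything else, the heads of the exits are independent with law $\pi_s$. By (5), $\pi_s(v)=\Theta(1/s)$ on $S$. So each exit lands in $S$ with probability at least some constant $\theta'>0$, and two given exits land on the same vertex of $S$ with probability $o(1)$.

In $\mathcal T_A$, an exit corresponds to an older offspring born before time $1/A$. Mark each exit with probability $\theta'$. As $m\ge2$, each node explored has a marked exit with conditional probability at least $aA^{\eta-1}\theta'$. Thus every infinite branch almost surely has one.

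For large $\ell_1$, with probability at least $\zeta-5\epsilon/4$, two branches of the root reach marked exits within distance $\ell_1/2$ through nodes of degree at most $\ell_1$.

Let $Z$ count the members in the statement when $F=\emptyset$, using only ears whose interior vertices have degree at most $\ell_1$ in $\Gamma[As]$. By local convergence, $\mathbf EZ\ge(\zeta-3\epsilon/2)As$.

At most $\ell_1^{\ell_1+1}$ members are interior to such ears through a given interior vertex. So changing one link changes $Z$ by $O(1)$, and excluding $F$ changes it by $O(|F|)$. The bounded differences inequality completes the proof. □

**Lemma 9.** *There is $\theta_0>0$ such that, with probability tending to one as $s,n\to\infty$, $\Gamma[4s]$ has a 2-connected subgraph which contains $4\theta_0s$ sound members of $(3s,4s]$.*

**Proof.** We use sprinkling, as in [1]. Measure sets by $\pi_s$. By (5), $\max_v\pi_j(v)\to0$ as $j\to\infty$. Hence each vertex has measure $o(1)$, and **whp** $\Gamma[2s]$ has maximum degree $o(s)$.

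Each of the batches $(s,2s]$, $(2s,3s]$, $(3s,4s]$ **whp** has $\Omega(s)$ sound members whose first two links in $\Gamma$ fall in $[s]$. Each of these members joins an independent pair with law $\pi_s\times\pi_s$.

Suppose that a set of measure $\mu=\Omega(1)$ is divided into $o(s)$ parts. We claim that one batch **whp** connects parts of total measure at least $0.9\mu$. Otherwise the parts can be split into two sides, each of measure at least $\mu/20$, with no pair across. This has probability at most $2^{o(s)}e^{-\Omega(s)}$.

By local convergence and Lemma 7, the components of $\Gamma[s]$ with at least $M$ vertices have measure $\Omega(1)$, for some $M\to\infty$. There are $o(s)$ of them. So the first batch gives a tree in $\Gamma[2s]$ of measure $\Omega(1)$.

Choose a vertex $z$ of this tree such that each branch at $z$ has at most half its measure. There are $o(s)$ branches. The second batch connects branches which hold $0.9-o(1)$ of the measure of the tree. The edges from $z$ to these branches all lie in one block.

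Each pair of the third batch falls in two different such branches with probability $\Omega(1)$. Its member then belongs to that block. □

**Proof of Lemma 3.** We prove the lemma with $2\epsilon$ in place of $\epsilon$. Choose $s_0$ so that the environment is regular from $s_0$ with probability at least $1-\epsilon/2$. Take $\ell_1,\delta$ from Lemma 8 for $\theta=\min(\theta_0,\zeta/4)$.

Let $s^*$ be a large constant. Let $s_1\in[s^*,As^*)$ be $k$ divided by a power of $A$, and put $s_i=A^{i-1}s_1$. Let $\ell_0=\max(\ell_1,\lceil As^*\rceil)$.

By Markov's inequality and a union bound over $O(\log n)$ scales, **whp** $F$ misses $[s_1]$ and has at most $\delta s_i/2$ members in each $(s_i,s_{i+1}]$. Condition on $F$.

Apply Lemma 9 with $4s=s_1$, and let $e$ be an edge of the 2-connected subgraph. Each of its vertices is on a cycle through $e$. So the first round reaches a set $S_1$ of at least $\theta s_1$ sound members of $(s_1/A,s_1]$.

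Given $S_i$, the links made by $(s_i,s_{i+1}]$ are fresh. Lemma 8 gives a set $S_{i+1}$ of at least $(\zeta-2\epsilon)s_{i+1}\ge2\theta s_{i+1}$ sound members, reached in round $i+1$. We continue until $s_{i+1}=k$. For large $s^*$, the failure probability in Lemma 9 and the sum $\sum_ie^{-\delta s_i}$ total at most $\epsilon/2$.

Suppose that more than $r$ rounds are needed. Then $s_r\ge2^{r-1}$, which is much larger than $\exp((\log n)^{2/5})\log n$. For each possible $R$, restart the construction from $S_r\setminus R$, excluding $F\cup R$. This fails with probability $O(e^{-\delta s_r})$, so a union bound over all $R$ costs $o(1)$. This proves (i).

Edges used after the first round join sound members whose indices are within a factor $A^2$. By (5), their values of $W$ are within a constant factor. For $v,v'\le s_1$, the ratio $\pi_k(v)/\pi_k(v')$ depends only on $\psi_2,\dots,\psi_{\ell_0}$, and is bounded in probability. This proves (ii). □

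**Proof of Lemma 2.** If the root of $\mathcal T$ has at most one infinite branch, then the root and its finite branches form a finite pendant tree. Lying in a pendant tree with at most $M$ vertices is a local property. So for large $M$, **whp** at least $(1-\zeta-\epsilon/2)k$ members have it, and none of them is in the core.

If $a\le a_c$, then $\mathcal T$ is finite, and the same argument applies to tree components. If $a>a_c$, the members reached in Lemma 3 lie on cycles, so the core has at least $(\zeta-o(1))k$ vertices **whp**. □
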